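\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathrm{x}}
\newcommand{\y}{\mathrm{y}}
\newcommand{\Conv}{\operatorname{Conv}}
\newcommand{\qed}{\hfill$\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\large\bf A Short Hamiltonian-based Proof of the Generalized Lax Formula
for State-Constrained Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the generalized Lax formula of
Lee and Tomlin. The formula equates the value of a finite-horizon control
problem, in the limit of vanishing state-constraint violation, with the value of
a relaxed problem whose stage cost is the convex conjugate of the Hamiltonian.
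The setting is the original one: the data are Lipschitz in time and state, the
costs are bounded below, and the control set and the velocity sets are compact.
Each of the two inequalities comes from inserting a costate into the definition
of the conjugate. One costate is proportional to a tracking error, and the other
is constant. The proof needs no viscosity theory, relaxation theorem, measurable
selection, or decomposition of a relaxed control into ordinary ones.
\end{abstract}

\section{Introduction}

Lax-type formulae express the solution of a Hamilton-Jacobi (HJ) equation as the
value of a minimization problem, which can be evaluated without a grid in the
state space \cite{evans,bardi}. Lee and Tomlin \cite[Theorem 4]{lee} obtained
such a formula for nonlinear systems with state constraints. In their
\textit{generalized Lax formula}, the velocity set is replaced by its convex
hull, and the stage cost by the conjugate $H^*$ of the Hamiltonian $H$. The new
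problem can be convex even when the given one is not \cite{lee,deka}.

This paper is about the proof of that formula. The argument in \cite{lee} writes
each relaxed velocity and its cost as a convex combination, realizes the
combination by fast switching, and compares two augmented value functions with
the help of a theorem from \cite{altarovici}.

A second approach uses the uniqueness of viscosity solutions. In this way, Kim
and Yang \cite{kim} derive the formula for a time-invariant constraint set under
an inward-pointing condition, and Lee and Tomlin \cite{lee2} treat two related
problems under convexity assumptions.

A third approach is classical relaxation theory \cite{aubin}. The cost is
appended to the state, and the Filippov-Wa\.zewski theorem is combined with a
closure theorem for convex differential inclusions. See \cite{augier} for a
recent use of relaxation under state constraints.

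Our proof borrows two older devices. The first is the extremal shift of
Krasovskii and Subbotin \cite{krasovskii}, in the regularized form of
Kryazhimskii and Osipov \cite{osipov,maksimov}. There, a control is chosen to
decrease a squared tracking error plus a small multiple of a cost. The
drift-plus-penalty method \cite{neely} is a discrete-time counterpart, and
similar tracking estimates without the cost term are used for differential
inclusions \cite{donchev}. The second device is to pass to a monotone limit of
the accumulated costs and then differentiate, as in the existence theory of
Cesari \cite{cesari} and Olech \cite{olech}.

\subsection{Contribution}

We observe that both devices apply directly to the sup-inf expression that
defines $H^*$. It is therefore unnecessary to identify $H^*$ with a convex
envelope, or either value with the solution of a PDE.

This gives 1) a proof of \cite[Theorem 4]{lee} from textbook analysis, with no
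convexity, controllability, or inward-pointing condition, and 2) an approximation
of every relaxed trajectory of finite cost that uses one control value per time
step. The relaxed control need only be measurable. The approximation theorem in
\cite{lee} assumes that it is Riemann integrable.

\subsection{Organization}

Section \ref{sec:problem} states the problem and the assumptions. Section
\ref{sec:formula} proves the formula. Section \ref{sec:comparison} compares the
proof with the earlier approaches, Section \ref{sec:examples} gives two examples,
and Section \ref{sec:conclusion} concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\Conv$ is the convex hull, and
$\inf\emptyset=\infty$. The roman letters $\x,\y$ denote trajectories. We often
omit the time argument of a trajectory or a signal.

\section{State-Constrained Optimal Control Problem}
\label{sec:problem}

Fix an initial time and state $(t,x)\in[0,T]\times\R^n$. The data are a nonempty
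control set $A\subset\R^m$, dynamics $f(s,\xi,a)\in\R^n$, and three real-valued
functions: a stage cost $L(s,\xi,a)$, a terminal cost $g(\xi)$, and a state
constraint $c(s,\xi)$. Here $(s,\xi,a)\in[0,T]\times\R^n\times A$.

An \textit{ordinary pair} $(\x,\alpha)$ consists of an absolutely continuous
$\x:[t,T]\to\R^n$ and a measurable $\alpha:[t,T]\to A$ such that
\begin{align}
  \x(t)=x,\qquad \dot\x=f(s,\x,\alpha)\quad\text{a.e.},
  \label{eq:ode}
\end{align}
and $s\mapsto L(s,\x,\alpha)$ is measurable. Its cost is
\begin{align*}
  J(\x,\alpha)\coloneqq\int_t^T L(s,\x,\alpha)\,ds+g(\x(T)).
\end{align*}
For $\epsilon>0$, let $\vartheta^\epsilon(t,x)$ be the infimum of $J$ over the
ordinary pairs with $c(s,\x(s))\le\epsilon$ on $[t,T]$. This infimum can only
increase as $\epsilon$ decreases. The value of the problem is
\begin{align}
  \vartheta(t,x)\coloneqq\lim_{\epsilon\downarrow0}\vartheta^\epsilon(t,x)
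  =\sup_{\epsilon>0}\vartheta^\epsilon(t,x).
  \label{eq:value}
\end{align}

\begin{assumption}[Lipschitz data and compact sets]\label{assum}
~
\begin{enumerate}
  \item $f$, $L$, $g$, and $c$ are Lipschitz in time and state, with a common
  constant $\ell>0$ that does not depend on $a$;
  \item $L$ and $g$ are bounded below;
  \item $A$ is compact, and so is each set
  \begin{align*}
    B(s,\xi)\coloneqq\{-f(s,\xi,a)\mid a\in A\}.
  \end{align*}
\end{enumerate}
\end{assumption}

These are the hypotheses used in \cite{lee}. The compactness of $B(s,\xi)$ is not
listed in Assumption 1 of that paper, but it is asserted after equation (17)
there and used from then on. It is automatic if $f$ is continuous in $a$, and the
formula can fail without it (Section \ref{sec:closed}). We do not assume that $f$
or $L$ is continuous in $a$.

\section{The Generalized Lax Formula and Its Proof}
\label{sec:formula}

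Section \ref{sec:relaxed} sets up the relaxed problem, Section \ref{sec:track}
approximates its trajectories by ordinary ones, and Section \ref{sec:main} proves
the formula. Besides basic ODE theory and the Arzel\`a-Ascoli theorem, we use
three textbook facts.
\begin{itemize}
  \item \textit{Separation.} The convex hull of a compact subset of $\R^n$ is
  compact, so a hyperplane strictly separates it from any point outside it.
  \item \textit{Helly's selection theorem.} A uniformly bounded sequence of
  nondecreasing functions on $[t,T]$ has a subsequence that converges at every
  point.
  \item \textit{Lebesgue's theorem.} A nondecreasing $z:[t,T]\to\R$ has a finite
  derivative a.e., and $\int_t^T\dot z\,ds\le z(T)-z(t)$.
\end{itemize}

\subsection{The relaxed problem}
\label{sec:relaxed}

The Hamiltonian is
\begin{align}
  H(s,\xi,p)\coloneqq\sup_{a\in A}\,[-p\cdot f(s,\xi,a)-L(s,\xi,a)].
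  \label{eq:H}
\end{align}
Its conjugate is $H^*(s,\xi,b)\coloneqq\sup_{p\in\R^n}[p\cdot b-H(s,\xi,p)]$,
that is,
\begin{align}
  H^*(s,\xi,b)=\sup_{p}\inf_{a}\,
  \big[L(s,\xi,a)+p\cdot(f(s,\xi,a)+b)\big].
  \label{eq:supinf}
\end{align}
A \textit{relaxed pair} $(\x,\beta)$ consists of an absolutely continuous $\x$
and a measurable $\beta$ on $[t,T]$ such that
\begin{align*}
  \x(t)=x,\qquad -\dot\x=\beta\in\Conv B(s,\x)\quad\text{a.e.}
\end{align*}
Its cost is
\begin{align*}
  \bar J(\x,\beta)\coloneqq\int_t^T H^*(s,\x,\beta)\,ds+g(\x(T)).
\end{align*}
Let $\bar\vartheta(t,x)$ be the infimum of $\bar J$ over the relaxed pairs with
$c(s,\x(s))\le0$ on $[t,T]$.

By \eqref{eq:supinf}, adding constants to $L$ and $g$ shifts $J$ and $\bar J$ by
the same amount. We therefore assume from now on that
\begin{align*}
  L\ge0,\qquad g\ge0.
\end{align*}
Taking $p=0$ in \eqref{eq:supinf} then gives $H^*\ge0$. For each $p$, the
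function $H(\cdot,\cdot,p)$ is finite and $\ell(1+\|p\|)$-Lipschitz. Hence $H^*$
is lower semicontinuous, and $\bar J$ is well defined in $[0,\infty]$.

Since $B(0,0)$ is bounded, there is a constant $C_0$ such that
$\|b\|\le C_0+\ell\|\xi\|$ for all $b\in\Conv B(s,\xi)$. By Gronwall's
inequality, all ordinary and relaxed trajectories from $(t,x)$ stay in one ball.
Let $M$ bound $\|f(s,\xi,a)\|$ for $\xi$ in this ball and all $s,a$. Then all
these trajectories are $M$-Lipschitz.

\subsection{Control synthesis using the Hamiltonian}
\label{sec:track}

Take a relaxed pair $(\x,\beta)$, a number $\delta\in(0,1]$, and a grid
$t=t_0<\dots<t_K=T$ with steps at most $\delta^3$. We build an ordinary pair
$(\y,\alpha)$ one interval at a time, starting from $\y(t)=x$. Wherever $\y$ has
been defined, put
\begin{align*}
  p(s)&\coloneqq\delta^{-2}e^{2\ell(T-s)}\,(\y(s)-\x(s)),\\
  \Phi(s,a)&\coloneqq L(s,\x(s),a)+p(s)\cdot f(s,\x(s),a).
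\end{align*}
Once $\y(t_k)$ is known, choose $a_k\in A$ with
\begin{align}
  \Phi(t_k,a_k)\le\inf_{a\in A}\Phi(t_k,a)+\delta.
  \label{eq:rule}
\end{align}
This is possible because the infimum is the finite number
$-H(t_k,\x(t_k),p(t_k))$. Set $\alpha=a_k$ on $[t_k,t_{k+1})$, and extend $\y$ to
$t_{k+1}$ by solving $\dot\y=f(s,\y,a_k)$.

\begin{theorem}[Tracking of state and cost]\label{thm:track}
Let Assumption \ref{assum} hold, and let $(\x,\beta)$ be a relaxed pair of finite
cost. There is a constant $C>0$, independent of $\delta$ and the grid, such that
\begin{align*}
  \max_{[t,T]}\|\y-\x\|\le C\delta,\qquad
  J(\y,\alpha)\le\bar J(\x,\beta)+C\delta.
\end{align*}
\end{theorem}

\noindent\textbf{Proof.}
\textbf{Step 1.} The function $\y-\x$ vanishes at $t$ and is $2M$-Lipschitz. Thus
$\delta^2p$ and $f(\cdot,\x(\cdot),a)$ are bounded and Lipschitz, and
$L(\cdot,\x(\cdot),a)$ is Lipschitz, with constants that depend only on
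$\ell,M,T$. So $\Phi(\cdot,a)$ is $C_1\delta^{-2}$-Lipschitz for some
$C_1=C_1(\ell,M,T)$, and it varies by at most $C_1\delta$ on a grid interval.
With $C_2=2C_1+1$, the rule \eqref{eq:rule} therefore gives
\begin{align*}
  \Phi(s,\alpha(s))\le\inf_{a\in A}\Phi(s,a)+C_2\delta,\qquad s\in[t,T).
\end{align*}
Add $p(s)\cdot\beta(s)$ to both sides and use \eqref{eq:supinf}:
\begin{align}
  L(s,\x,\alpha)+p\cdot(f(s,\x,\alpha)+\beta)
  \le H^*(s,\x,\beta)+C_2\delta.
  \label{eq:fenchel}
\end{align}

\noindent\textbf{Step 2.} Let
$E\coloneqq\frac12\delta^{-2}e^{2\ell(T-s)}\|\y-\x\|^2$. This function is
Lipschitz, and $E(t)=0$. Since $\ell\|p\|\|\y-\x\|=2\ell E$, we have a.e.
\begin{align*}
  \dot E=p\cdot(f(s,\y,\alpha)+\beta)-2\ell E
  \le p\cdot(f(s,\x,\alpha)+\beta).
\end{align*}
Insert this in \eqref{eq:fenchel} and integrate. With
$I\coloneqq\int_t^TH^*(s,\x,\beta)\,ds$, and because $H^*\ge0$, we obtain for
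every $\tau\in[t,T]$
\begin{align}
  E(\tau)+\int_t^\tau L(s,\x,\alpha)\,ds\le I+C_2T\delta.
  \label{eq:energy}
\end{align}
Both terms on the left are nonnegative. Dropping the second gives
$\|\y-\x\|\le C_3\delta$, where $C_3=\sqrt{2(I+C_2T)}$. Dropping the first at
$\tau=T$, and then replacing $\x$ by $\y$ in $L$ and $g$, gives
\begin{align*}
  J(\y,\alpha)\le\bar J(\x,\beta)+C_2T\delta+\ell(T+1)C_3\delta.
\end{align*}
These are the two claims. \qed

\subsection{The formula for the state-constrained problem}
\label{sec:main}

\begin{theorem}[The generalized Lax formula]\label{thm:main}
Let Assumption \ref{assum} hold. For every $(t,x)\in[0,T]\times\R^n$,
\begin{align*}
  \vartheta(t,x)=\bar\vartheta(t,x)\quad\text{in }\R\cup\{\infty\}.
\end{align*}
If this value is finite, the infimum defining $\bar\vartheta(t,x)$ is attained.
\end{theorem}

Theorem \ref{thm:track} yields one inequality. The other rests on the next lemma,
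which uses only constant costates.

\begin{lemma}[Limits of ordinary pairs]\label{lem:limit}
Let Assumption \ref{assum} hold. Let $(\x_j,\alpha_j)$ be ordinary pairs such
that $\x_j\to\x$ uniformly and
$\lambda\coloneqq\liminf_jJ(\x_j,\alpha_j)<\infty$. Then, with $\beta=-\dot\x$,
the pair $(\x,\beta)$ is relaxed and $\bar J(\x,\beta)\le\lambda$.
\end{lemma}

\noindent\textbf{Proof.}
The limit $\x$ is $M$-Lipschitz, and $\x(t)=x$. Pass to a subsequence whose costs
are finite and tend to $\lambda$. The functions
$z_j(s)\coloneqq\int_t^sL(r,\x_j,\alpha_j)\,dr$ are nondecreasing and uniformly
bounded. By Helly's theorem, we may assume that they converge everywhere to a
nondecreasing $z$. Then $z(t)=0$ and $z(T)+g(\x(T))=\lambda$.

For each fixed $p\in\R^n$, the absolutely continuous function
\begin{align}
  s\mapsto z_j(s)+p\cdot\x_j(s)+\int_t^sH(r,\x_j(r),p)\,dr
  \label{eq:monotone}
\end{align}
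has derivative $L+p\cdot f+H\ge0$ a.e., by \eqref{eq:H}. It is therefore
nondecreasing. So is its pointwise limit, which is the same expression with
$(z,\x)$ in place of $(z_j,\x_j)$.

Let $s\in(t,T)$ be a point where $z$ and $\x$ are differentiable. Almost every
$s$ qualifies, and the condition does not involve $p$. The integrand
$H(r,\x(r),p)$ is continuous, so differentiating the limit at $s$ gives
$\dot z(s)\ge p\cdot\beta(s)-H(s,\x(s),p)$ for all $p$. That is,
\begin{align}
  H^*(s,\x(s),\beta(s))\le\dot z(s)<\infty.
  \label{eq:lower}
\end{align}

If $\beta(s)\notin\Conv B(s,\x(s))$, separation gives a vector $q$ with
$q\cdot(f(s,\x(s),a)+\beta(s))\ge1$ for all $a\in A$. Taking $p=Nq$ in
\eqref{eq:supinf} and letting $N\to\infty$ contradicts \eqref{eq:lower}. Hence
$(\x,\beta)$ is a relaxed pair. Finally, \eqref{eq:lower} and Lebesgue's theorem
give $\bar J(\x,\beta)\le z(T)+g(\x(T))=\lambda$. \qed

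\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}.}

\noindent(i) $\vartheta(t,x)\le\bar\vartheta(t,x)$

Let $(\x,\beta)$ be a relaxed pair of finite cost with $c(s,\x)\le0$. If there is
none, there is nothing to prove. The pair $(\y,\alpha)$ of Theorem
\ref{thm:track} satisfies $c(s,\y)\le\ell C\delta$, so
\begin{align*}
  \vartheta^{\ell C\delta}(t,x)\le\bar J(\x,\beta)+C\delta.
\end{align*}
Let $\delta\to0$, and take the infimum over $(\x,\beta)$.

\noindent(ii) $\bar\vartheta(t,x)\le\vartheta(t,x)$

We may assume $\vartheta(t,x)<\infty$. By \eqref{eq:value}, there are ordinary
pairs with $c(s,\x_j)\le1/j$ and $J(\x_j,\alpha_j)\le\vartheta(t,x)+1/j$. By the
Arzel\`a-Ascoli theorem, a subsequence of $\x_j$ converges uniformly to some
$\x$, and $c(s,\x)\le0$. Lemma \ref{lem:limit} gives
\begin{align*}
  \bar\vartheta(t,x)\le\bar J(\x,-\dot\x)\le\vartheta(t,x).
\end{align*}
By (i), equality holds throughout, so the infimum is attained. \qed

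\begin{remark}[Consequences under Assumption \ref{assum}]
~
\begin{enumerate}
  \item The choice $c\equiv-1$ gives the state-unconstrained formula
  \cite[Theorem 2]{lee}.
  \item In Theorem \ref{thm:track}, $J(\y,\alpha)\to\bar J(\x,\beta)$ as
  $\delta\to0$, because Lemma \ref{lem:limit} supplies the matching lower bound.
  \item If $\vartheta(t,x)<\infty$, apply \eqref{eq:rule} to an optimal relaxed
  pair. The resulting control violates the constraint by $O(\delta)$, and its
  cost is at most $\vartheta(t,x)+O(\delta)$.
\end{enumerate}
\end{remark}

\section{Comparison of the Proofs}
\label{sec:comparison}

\subsection{The original proof}

The proof in \cite{lee} identifies $H^*$ with a biconjugate (Lemma 2 there) and
decomposes it into finitely many ordinary costs (Lemma 3). It then subdivides
every time step and passes through three auxiliary trajectories and a Riemann sum
(Theorem 3). Here, \eqref{eq:fenchel} and its integral \eqref{eq:energy} replace
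these steps. No regularity of $\beta$ is needed, because the rule
\eqref{eq:rule} never samples $\beta$.

The passage to an exactly feasible relaxed trajectory is contained in Lemma 4 of
\cite{lee}, which cites \cite{altarovici} for it. Here it is proved from the
monotonicity of \eqref{eq:monotone}, without augmented value functions. We retain
from \cite{lee} the a priori bound on trajectories and the separation argument
for the domain of $H^*$; the latter is also in \cite[Proposition 1]{kim}.

\subsection{Viscosity and relaxation arguments}

The derivations in \cite{kim,lee2} rely on the characterization of value
functions as viscosity solutions and on a uniqueness theorem. They also impose
the additional hypotheses mentioned in the introduction. None of this is used
here.

A proof by classical relaxation must first identify $H^*$ with the lower boundary
of the convex hull of $\{(-f,L)(s,\xi,a)\mid a\in A\}$. It then needs a
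relaxation theorem, a measurable selection, and a closure theorem in $\R^{n+1}$.
Extremal shift in $\R^{n+1}$ can replace the relaxation theorem and the
selection. That version still has to relate $H^*$ to the augmented velocity set,
and its tracking estimate needs that set to be bounded. Keeping $L$ as a penalty
in \eqref{eq:rule}, instead of tracking the cost as a further coordinate, removes
both requirements: up to a term independent of $a$, the quantity minimized is
already the bracket in \eqref{eq:supinf}.

\section{Examples}
\label{sec:examples}

In both examples, $n=1$, $T=1$, $(t,x)=(0,0)$, and $g=0$.

\subsection{The stage cost in the tracking rule}

Let $A=\{-1,0,1\}$, $f=a$, $L=1-a^2$, and $c=|\xi|$. Then $H=|p|$, and $H^*=0$
for $|b|\le1$. The only feasible relaxed trajectory is $\x\equiv0$, so
$\vartheta=\bar\vartheta=0$. The control $\alpha\equiv0$ tracks $\x$ exactly, but
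it has cost $1$. Minimizing $\Phi=1-a^2+pa$ instead gives $a_k=-1$ if
$\y(t_k)>0$, $a_k=1$ if $\y(t_k)<0$, and either of these if $\y(t_k)=0$. This
control has cost $0$, and $|\y|$ never exceeds the largest time step.

\subsection{A velocity set that is not closed}
\label{sec:closed}

Let $A=[0,1]$, $L=0$, and $c=s-\xi$. Put $f=a$ for $a<1$ and $f=0$ for $a=1$.
Every part of Assumption \ref{assum} holds, except that $B=(-1,0]$ is not
compact. For $0<\epsilon<1$, the control $\alpha\equiv1-\epsilon$ shows that
$\vartheta^\epsilon=0$, so $\vartheta=0$. Every relaxed trajectory has
$\dot\x<1$ a.e., hence $c(1,\x(1))>0$, and so $\bar\vartheta=\infty$. Thus the
compactness of $B$, used both in \cite{lee} and here, cannot simply be dropped.

\section{Conclusion and Future Work}
\label{sec:conclusion}

Under Assumption \ref{assum}, the generalized Lax formula follows from two
choices of costate in the definition of $H^*$. A costate proportional to the
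tracking error turns a relaxed trajectory of finite cost into a nearby ordinary
one of nearly the same cost. Constant costates show that a limit of ordinary
trajectories with bounded costs is relaxed and costs no more than their lower
limit.

Our estimates concern an exact relaxed trajectory in continuous time. We have not
analyzed the error made by discretizing the relaxed problem, and we do not claim
that the step size $\delta^3$ is the largest possible. Both questions matter for
a numerical use of \eqref{eq:rule}.

\end{document}
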